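# NEARLY TIGHT BOUNDS FOR FULLY DISTRIBUTED CONVEX OPTIMIZATION BY GLOBAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosk-Aoyama, Roughgarden, and Shah minimize a separable convex function under $m$ nonnegative linear equality constraints, to relative infeasibility $\epsilon$, using the network only to compute global minima. Their algorithm computes $\tilde O(mR^4/\epsilon^2)$ minima, where $R$ is the curvature variation of the dual. We show that the optimal worst-case number of minima is $m/\epsilon^2$, up to logarithmic factors. Every anonymous algorithm that communicates only through minima needs $\Omega(m/\epsilon^2)$ of them. One that only samples constraint loads at common prices, and outputs prices, needs a further factor of $\log R$ when $R$ is large. A new algorithm of the latter kind has running time polylogarithmic in $R$. An example shows that polynomial dependence on $R$ returns for such algorithms when a single user can choose among routes.

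**Key words.** convex optimization, distributed algorithms, lower bounds, dual ascent

**AMS subject classifications.** 90C25, 68W15, 68Q17

## 1. Introduction.

In a network without node names, the minimum is an unusually convenient aggregate: it is unaffected when messages are repeated or reordered. Sums can be estimated from minima of exponential random variables [4, 13]. Mosk-Aoyama, Roughgarden, and Shah [12] built a constrained optimization algorithm on this primitive by running dual gradient ascent on estimated sums. On a network of conductance at least $\phi$, it takes time $\tilde O(mR^4/(\epsilon^2\phi))$.

The factor $R^4$ can easily dominate. The parameter $R$ grows with the condition number of the constraint matrix and with differences among the nodes' cost functions, and it can diverge as the barrier parameter is reduced. This paper asks which of the factors $m$, $\epsilon^{-2}$, and $R^4$ are necessary. The answer depends on a feature of the problem that is visible in its standard application.

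*Example 1 (link prices).* Each user sends traffic along one fixed route, at a rate determined by the total price of that route. Raising the price of a link cannot increase the load on any link. If a user could switch routes, raising one price could increase the load elsewhere.

### 1.1. Related work.

The feasibility guarantee of [12] says that the dual gradient is small. Accelerated dual methods [2] improve on gradient ascent, and optimal first-order rates are known for decentralized problems with general coupled constraints [16]. These rates are polynomial in the conditioning. Foster et al. [7] determined, up to logarithms, the stochastic complexity of making the gradient of a general smooth convex function small, and it grows as the square root of the smoothness constant.

Other approaches avoid smoothness at a different cost. Cutting-plane methods find prices from aggregate demand [14], but evaluate the whole demand vector on the order of $m$ times or more. Subgradient methods [5, 15] depend polynomially on a bound on the demand, often called the width. Width-independent solvers for positive linear programs [11, 17] control the primal variables through small multiplicative updates, whereas in [12] these variables are best responses to prices. For best responses over a general polytope, Klein and Young [8] showed that dependence on the width is unavoidable in a range of parameters.

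We use three earlier ideas. The outer structure of our algorithm is Allen-Zhu's recursive regularization [1], which Davis and Drusvyatskiy [5] applied to Lipschitz functions. Taking the gradient at a look-ahead point goes back to the extragradient method [9]. Raising the weights of overloaded constraints to reduce width appears, in a different form, in [3].

As for lower bounds, Kuhn and Oshman [10] proved an $\epsilon^{-2}$ bound for approximate counting with short messages in directed networks. Foster et al. [7] obtained a logarithmic factor from noisy binary search, and our Theorem 4 is an $m$-fold version of that argument.

### 1.2. Our contribution.

We prove that the factor $m/\epsilon^2$ is necessary for all algorithms based on minima. This holds even if the nodes submit arbitrary real numbers adaptively and need only a constant-factor approximation of the objective.

We then show that this lower bound is attained up to logarithms, which improves the dependence on $R$ exponentially. We keep the problem class, the definition of $R$, the summation subroutine, and the form of the output from [12]. We know of no earlier price method whose cost is both nearly linear in $m$ and polylogarithmic in $R$.

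The main new tool is a *probe*, which temporarily raises prices in the direction of the observed load. By the property in Example 1, each raise either halves the norm of the load or certifies that a normalized step will make progress. Thus no bound on the width is needed.

Finally, we give an example without this property to which the analysis in [12] still applies. It requires $\Omega(R^{2/5})$ exact evaluations of the load at constant $\epsilon$. Hence an analysis that uses only the same curvature inequalities must remain polynomial in $R$.

### 1.3. Organization.

Section 2 defines the problem and the models, and section 3 proves the lower bounds. Sections 4–6 describe and analyze the algorithm. Section 7 contains the example with alternative routes.

## 2. Problem statement and main result.

The problem of [12] is

$$\text{(P)}\qquad \text{minimize } f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b,\ x\ge 0 .$$

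Each $f_i:\mathbf R_+\to\mathbf R$ is convex and twice continuously differentiable, and $f_i'(x)\to\infty$ as $x\to\infty$. The matrix $A\in\mathbf R_+^{m\times n}$ has rank $m$, and $Ax=b$ has a strictly positive solution. Node $i$ holds $f_i$ and the column $a_i$. We write OPT for the optimal value, $\|\cdot\|$ for the Euclidean norm, and $B(z,r)$ for a closed ball. Inequalities between vectors are coordinatewise.

Fix a barrier parameter $\theta>0$. Put $h_i(x)=f_i'(x)-\theta/x$ and $X_i(t)=h_i^{-1}(-t)$, so that $X_i$ is positive and decreasing on $\mathbf R$. For prices $\lambda\in\mathbf R^m$, define

$$x_i(\lambda)=X_i(a_i^T\lambda),\qquad s(\lambda)=Ax(\lambda),\qquad p(\lambda)=\|s(\lambda)-b\| .$$

We call $s(\lambda)$ the *load*. The concave dual function of the barrier problem has gradient $s(\lambda)-b$ and a unique maximizer $\lambda^*$. We call $\lambda$ *$\epsilon$-clearing* if $p(\lambda)\le\epsilon\|b\|$. The proof of [12, Corollary 7] shows that every such $\lambda$ satisfies

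$$f(x(\lambda))\le \mathrm{OPT}+\epsilon\|b\|\|\lambda\|+n\theta. \tag{1}$$

Let $\lambda^0$ be the starting point and $r=\|\lambda^0-\lambda^*\|$. Let $q,Q>0$ satisfy

$$q\le\sigma_{\min}(A^T)^2\,|X_i'(a_i^T\lambda)|,\qquad Q\ge\sigma_{\max}(A^T)^2\,|X_i'(a_i^T\lambda)|$$

for all $i$ and all $\lambda\in B(\lambda^*,r)$. The curvature variation is $R=Q/q$. No curvature bound is assumed outside this ball. By [12, Lemma 2], any two points $\lambda,\mu$ of the ball satisfy

$$\|s(\lambda)-s(\mu)\|\le Q\|\lambda-\mu\|,\qquad (s(\lambda)-s(\mu))^T(\lambda-\mu)\le-q\|\lambda-\mu\|^2. \tag{2}$$

In particular, $qr\le p(\lambda^0)\le Qr$.

The nodes know $b,\theta,\epsilon,\lambda^0,q,Q$ and an upper bound $N$ on $n$. In [12], $q$ and $Q$ are found by searching a known range. Since our bounds involve only $\log R$, the endpoints of that range can be used directly. As in [12], arithmetic is on real numbers.

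### 2.1. Main result.

In a *minimum-based* algorithm, node $i$ has a private random tape $U_i$, uniform on $[0,1]$. In each step, every node applies a common rule to its data, its tape, and the earlier minima, and submits a value in $\mathbf R\cup\{\infty\}$. All nodes then learn the minimum. At the end, each node computes its output $x_i$ by a common rule from the same information. Shared random bits are allowed.

A *price-based* algorithm is the following special case. In each step it chooses prices $\lambda$ and a constraint $j$ from the earlier minima. Node $i$ submits a fresh exponential variable of rate $A_{ji}x_i(\lambda)$, so the minimum is exponential with rate $s_j(\lambda)$. The output is a common vector $\lambda$, together with $x(\lambda)$. The algorithm of [12] is price-based.

**Theorem (informal).** *A price-based algorithm finds $\epsilon$-clearing prices with high probability using $\tilde O(m/\epsilon^2)$ minima, with polylogarithmic dependence on $R$ and on the initial relative residual. For small $\epsilon$ and in the worst case, every minimum-based algorithm needs $\Omega(m/\epsilon^2)$ minima to be nearly feasible and nearly optimal. Every price-based algorithm needs $\Omega(m\epsilon^{-2}\log R)$ minima when $R$ is at least a large constant times $m$.*

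The precise statements are Theorems 3, 4, and 9.

### 2.2. Preliminaries.

Because each $X_i$ is positive and decreasing and $A\ge0$, all $\lambda,\mu\in\mathbf R^m$ satisfy

$$(s(\lambda)-s(\mu))^T(\lambda-\mu)\le0, \tag{3}$$

$$\lambda\ge\mu\ \Longrightarrow\ 0\le s(\lambda)\le s(\mu). \tag{4}$$

Our iterates may leave $B(\lambda^*,r)$, so we need to describe the load outside it. Let $\hat a_1,\hat a_2,\dots$ list the unit vectors $\pm a_i/\|a_i\|$ for the nonzero columns.

**Lemma 1.** *We can write $s=\bar s+w$, where $\bar s$ is $Q$-Lipschitz on $\mathbf R^m$, satisfies (3), and has $\bar s(\lambda^*)=b$, and where $w(\lambda)=\sum_\ell\omega_\ell(\lambda)\hat a_\ell$. Each $\omega_\ell(\lambda)$ is a nondecreasing function of $\hat a_\ell^T(\lambda^*-\lambda)$ that vanishes when this quantity is at most $r$.*

*Proof.* Let $\pi_i$ be the projection onto the interval $\{a_i^T\lambda:\lambda\in B(\lambda^*,r)\}$, and set $\bar s(\lambda)=\sum_i a_iX_i(\pi_i(a_i^T\lambda))$. Each $X_i\circ\pi_i$ is nonincreasing and has Lipschitz constant at most $Q/\sigma_{\max}(A^T)^2$. This gives the claims about $\bar s$.

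The difference $X_i-X_i\circ\pi_i$ is nonincreasing and vanishes on the interval. Its positive and negative parts, multiplied by $\|a_i\|$, are the coefficients of $a_i/\|a_i\|$ and $-a_i/\|a_i\|$. □

We write $\omega(\lambda)=\sum_\ell\omega_\ell(\lambda)$, so that $\|w(\lambda)\|\le\omega(\lambda)$.

## 3. Lower bounds.

Both constructions hide a uniformly random vector $K\in\{1,\dots,W\}^m$. By averaging, we may fix the algorithm's shared random bits. Multiplying $f$ and $\theta$ by one constant only rescales the prices, so we may assume $\theta\le1/4$.

**Lemma 2.** *Let $W\ge256$. If some function of a random variable $Y$ agrees with $K$ in at least $3m/4$ coordinates with probability at least $1/2$, then $I(K;Y)\ge(m/8)\ln W$.*

*Proof.* A fixed guess achieves this agreement with probability at most $2^mW^{-3m/4}\le W^{-m/2}$. Fano's inequality gives $I(K;Y)\ge(m/4)\ln W-\ln2\ge(m/8)\ln W$. □

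We bound $I(K;Y)$ from above by the average relative entropy between the law of $Y$ given $K$ and a fixed reference law. We also use the following observation: if $b=M\mathbf 1$ and $\|Ax-b\|\le\epsilon\|b\|$, then

$$|(Ax)_j/M-1|\le2\epsilon\quad\text{for at least } 3m/4 \text{ indices } j. \tag{5}$$

Let $\psi_{[\alpha,\beta]}$ be the symmetric tent function on $[\alpha,\beta]$ with integral one. All cost functions in this section have value and derivative zero at the origin.

**Theorem 3.** *Let $m\ge1$, $0<\epsilon\le10^{-4}$, and $C\ge1$. There is a family of instances of (P) with $N\le\mathrm{poly}(m,1/\epsilon,C)$, $R=O(1+\epsilon\sqrt m)$, and $p(\lambda^0)\le\|b\|$ that has the following property. Suppose a minimum-based algorithm uses at most $T$ minima and, on each instance with probability at least $2/3$, outputs $x\ge0$ with $\|Ax-b\|\le\epsilon\|b\|$ and $f(x)\le C\cdot\mathrm{OPT}$. Then $T=\Omega(m/\epsilon^2)$, with an absolute constant.*

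*Proof.* We may assume $T\le m/\epsilon^2$. Take $W=256$, and let $M$ be a sufficiently large polynomial in $m,1/\epsilon,C$. Put

$$b=M\mathbf 1,\qquad \mu_j=1+10\epsilon K_j,\qquad \Gamma=6000\,\epsilon\sqrt m .$$

A node of *type* $j$ has the $j$th unit vector as its column. The tapes of the type-$j$ nodes form a Poisson process on $[0,1]$ of intensity $M\mu_j$, independently for different $j$. All nodes have the same cost, with second derivative $1+\Gamma\psi_{[1/2,3/4]}$. Let $h$ be the corresponding function $h_i$, and set $\lambda^0=-h(1)\mathbf 1$ and $N=2mM$.

The family consists of the outcomes in which each population $n_j$ is within a factor $1\pm\epsilon$ of $M\mu_j$. This event has probability at least $0.99$. On it, $p(\lambda^0)\le\|b\|$, and the optimal allocations $M/n_j$ lie in $[1-2562\epsilon,1]$ and exceed $3/4$. Since $h'\le2$ above $3/4$, we have $r\le\Gamma$. A price increase of at most $\Gamma$ leaves an allocation at least $1/2$, where $1\le h'\le2+8\Gamma$. Thus we may take $q=M/(2+8\Gamma)$ and $Q=2M$.

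We simulate each minimum while revealing extra information. Order the unexplored pairs (type, tape) by the value that such a node would submit, breaking ties lexicographically. Explore in this order until one new node is found or no pairs remain, and reveal that node. The minimum is determined by the nodes revealed so far. Given $K$ and the record $Y$ of these explorations, the nodes in the unexplored set still form a Poisson process with the original intensities.

Let $E_j$ be the measure of the explored set of type $j$, and let $F_j$ be the number of nodes found in it. Optional stopping gives $\mathbf E F_j=M\mu_j\mathbf E E_j$, conditionally on $K$. Relative to the process with all intensities equal to $M$, the relative entropy of $Y$ is therefore

$$\sum_j\mathbf E\big[F_j\ln\mu_j-M(\mu_j-1)E_j\big]=\sum_j\Big(\ln\mu_j-1+\frac1{\mu_j}\Big)\mathbf EF_j\le(2560\epsilon)^2\,T .$$

Hence $I(K;Y)=O(\epsilon^2T)$.

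It remains to recover most of $K$ from $Y$. The record determines the output $\chi_j(u)$ of a type-$j$ node with tape $u$. Let $I_j$ be the integral of $\min(\chi_j,M^{1/4})$ over the unexplored tapes of type $j$. We compare $(Ax)_j$ with $M\mu_jI_j$ in three steps.

- On success, $\sum_ix_i^2\le2f(x)\le4CmM(1+\Gamma)$. Truncating the outputs at $M^{1/4}$ changes their sum by at most $M^{-1/4}\sum_i x_i^2$.
- The revealed nodes contribute at most $TM^{1/4}$ after truncation.
- Given $K$ and $Y$, the truncated contribution of the other type-$j$ nodes has mean $M\mu_jI_j$ and variance at most $2M^{3/2}$.

By Chebyshev's inequality and the choice of $M$, with probability at least $1/2$ the algorithm succeeds and $|(Ax)_j/M-\mu_jI_j|\le\epsilon$ for all $j$. By (5), we then have $|\mu_jI_j-1|\le3\epsilon$ for at least $3m/4$ indices. For such an index, $I_j>0.6$, so changing $K_j$ would move $\mu_jI_j$ by more than $6\epsilon$. Thus $I_j$ determines $K_j$, and Lemma 2 applies. □

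On these instances, $\mathrm{OPT}=\Theta(mM(1+\Gamma))$. Hence (1) implies $f(x(\lambda))=O(\mathrm{OPT})$ whenever $\|\lambda-\lambda^0\|=O(r)$, and the theorem covers both the guarantee of [12] and ours.

**Theorem 4.** *Let $m\ge1$, $0<\epsilon\le1/16$, and let $W\ge256$ be an integer. There is a family of instances of (P) with $n=m$, $p(\lambda^0)\le\|b\|$, and $R=80W(1+\epsilon\sqrt m)$ that has the following property. If a price-based algorithm uses at most $T$ minima and finds $\epsilon$-clearing prices on each instance with probability at least $2/3$, then*

$$T\ge\frac{m\ln W}{560\,\epsilon^2}.$$

*Proof.* Let $A=I$, $b=\mathbf 1$, and $\Gamma=10\epsilon W\sqrt m$. If $K_j=k$, give node $j$ the cost with second derivative

$$1+\Gamma\psi_{[1/2,3/4]}+10\epsilon k\,\psi_{[1-4\epsilon,1-2\epsilon]}+10\epsilon(W-k)\,\psi_{[1+2\epsilon,1+4\epsilon]}.$$

For $|x-1|\le2\epsilon$, we then have

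$$h_j(x)=x-\theta/x+\Gamma+10\epsilon K_j. \tag{6}$$

Set $\lambda^0=-(1-\theta+\Gamma)\mathbf 1$. Then $r\le\Gamma$, and every allocation at $\lambda^0$ lies in $[1-4\epsilon,1]$. Allocations on $B(\lambda^*,r)$ are at least $1/2$, so there $1\le h_j'\le2+8\Gamma+10W\le R$. We may take $Q=1$ and $q=1/R$.

Outside $(1-4\epsilon,1+4\epsilon)$, the function $h_j$ does not depend on $K_j$. At any given price, the $W$ possible loads are therefore either all equal or all in this interval. For rates $y,y'$ in the interval, the relative entropy between the two exponential laws is

$$\ln\frac y{y'}+\frac{y'}y-1\le\frac{(y-y')^2}{yy'}\le\frac{64\epsilon^2}{1-16\epsilon^2}\le70\epsilon^2 .$$

By the chain rule, the sequence $Y$ of minima satisfies $I(K;Y)\le70\epsilon^2T$.

By (6), the prices at which $|x_j-1|\le2\epsilon$ form an interval of length at most $8\epsilon$. This interval shifts by $10\epsilon$ when $K_j$ changes by one, so the $W$ intervals are disjoint. By (5), any $\epsilon$-clearing prices identify at least $3m/4$ coordinates of $K$. Lemma 2 completes the proof. □

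The term $\epsilon\sqrt m$ in these theorems is unavoidable. Raise coordinate $j$ of $\lambda^*$ by $r$. Since loads are nonnegative, (2) gives $b_j\ge qr$. Hence $p(\lambda^0)\le Qr\le R\|b\|/\sqrt m$, and $\lambda^0$ is already $\epsilon$-clearing if $R\le\epsilon\sqrt m$.

## 4. Algorithm description.

Throughout sections 4–6, let $0<\epsilon\le1$. We scale $A$ and $b$ so that $\|b\|=1$, which changes neither $R$ nor relative residuals. Put $\epsilon_1=\epsilon/1000$.

The algorithm uses two kinds of estimates of $s(\lambda)$, both of the form $(\xi_js_j(\lambda))_{j\le m}$. In a *fine* estimate, $|\xi_j-1|\le\epsilon_1$. In a *coarse* estimate, $|\xi_j-1|\le\nu\le1/10$, and the $\xi_j$ have mean one and are independent of the past. Section 6 implements both kinds with minima. Almost all estimates are coarse.

### 4.1. The basic algorithm.

An *inner run* consists of stages $k=0,\dots,L-1$. Stage $k$ starts at a center $c_k$, with $c_0=\lambda^0$, and approximately solves $s(\lambda)=b_k(\lambda)$, where

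$$b_k(\lambda)=b+\sum_{i=0}^k\rho_i(\lambda-c_i).$$

It performs the iteration in Figure 1 a total of $T$ times, with $\eta=\eta_k$. Its last iterate is $c_{k+1}$.

> **Iteration at the point $\lambda$**
>
> 1. (Probe.) Set $u=0$ and repeat the following. Obtain a coarse estimate $v$ of $s(\lambda+u)$. If $\|v\|\le1$ or $v^Tu\ge\eta\|v\|/4$, go to step 2. Otherwise replace $u$ by $u+\eta v/\|v\|$.
> 2. Set $V=\max(1,\|v\|)$, and obtain a new coarse estimate $\hat s$ of $s(\lambda+u)$.
> 3. Replace $\lambda$ by $\lambda+\dfrac{\eta}{55V}\,\big(\hat s-b_k(\lambda)\big)$.

FIG. 1. *One iteration of stage $k$. The offset $u$ is discarded afterward.*

After the last stage, the nodes obtain a fine estimate $v$ of $s(c_L)$ and set $\Delta=v-b$. They output $c_L$ if $\|\Delta\|\le\epsilon/2$, and $c_L+4D_L\Delta/\|\Delta\|$ otherwise.

The run is abandoned if a probe needs more than $L$ estimates, or if an iterate of stage $k$ leaves $B(c_k,3D_k)$.

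### 4.2. Choosing the parameters.

For now, assume that the nodes have a number $D_0$ and an integer $L$ with

$$r\le D_0\le2r,\qquad L\ge250+\log_2(1+Qr/\epsilon). \tag{7}$$

They set

$$\alpha=\frac{\epsilon_1}{2L},\qquad D_k=10^{-k}D_0,\qquad \rho_k=\frac{\alpha}{D_k},\qquad \eta_k=\frac{\alpha D_k}{1600\sqrt L},\qquad T=\Big\lceil\frac{275D_k^2}{\eta_k^2}\Big\rceil .$$

Thus $T=O(L^3/\epsilon^2)$ does not depend on $k$, and $\eta_k\sqrt{1.5L}\le r$. We have not optimized the constants.

## 5. Convergence analysis.

We assume (7) throughout this section. We begin with the probe, which is the only part of the analysis that uses (4).

**Lemma 5.** *If $\|\lambda-\lambda^*\|\le5r$, the probe stops after at most $L$ estimates, and*

$$\|u\|\le\eta\sqrt{1.5L},\qquad s(\lambda+u)^Tu\ge\eta(V-1)/5 .$$

*Proof.* Suppose that the estimates $v_0,\dots,v_{t-1}$ all fail the stopping test, where $t\le L$. Let $u_0=0,\dots,u_t$ be the offsets. For $i<t$ we have $v_i^Tu_i<\eta\|v_i\|/4$, so $\|u_{i+1}\|^2\le\|u_i\|^2+1.5\eta^2$. Hence

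$$\|u_i\|\le\eta\sqrt{1.5\,i}\le r\qquad(i\le t). \tag{8}$$

The offsets increase coordinatewise, so (4) gives $v_{i-1}\ge\frac9{11}v_i$. All these vectors are nonnegative. For $1\le i<t$, it follows that

$$\frac\eta4\|v_i\|>v_i^Tu_i\ge\eta\,\frac{v_i^Tv_{i-1}}{\|v_{i-1}\|}\ge\frac{9\eta}{11}\,\frac{\|v_i\|^2}{\|v_{i-1}\|}.$$

Therefore $\|v_i\|<\|v_{i-1}\|/2$.

There is no a priori bound on $\|v_0\|$, so we count the very large estimates separately. Let $H=1+6Qr$, and let $e$ be the coordinatewise positive part of $\lambda^*-\lambda$. The point $y=\lambda+u_i$ is within $6r$ of $\lambda^*$. Lemma 1 gives $\|\bar s(y)\|\le H$ and $w(y)^T(\lambda^*-y)\ge r\|w(y)\|$. Since $e\ge\lambda^*-y$ and $s(y)\ge0$,

$$s(y)^Te\ge s(y)^T(\lambda^*-y)\ge r\big(\|s(y)\|-7H\big).$$

If $\|v_i\|\ge16H$, then $\|s(y)\|\ge14H$, and so

$$v_i^Te\ge0.9\,s(y)^Te\ge0.45\,r\|s(y)\|\ge0.4\,r\|v_i\| .$$

Suppose the first $j\le t$ estimates are this large. Then (8) and $\|e\|\le5r$ give

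$$0.4\,j\eta r\le u_j^Te\le5r\eta\sqrt{1.5j},$$

so $j\le234$. The remaining failed estimates have norms between $1$ and $16H$, and these norms halve at each step. Thus $t\le235+\log_2(16H)<L$, and the probe stops in time.

The bound on $\|u\|$ follows from (8). The last inequality is trivial if $V=1$. Otherwise, the stopping test gives $s(\lambda+u)^Tu\ge v^Tu/1.1\ge\eta V/4.4$. □

Let $z_k$ be the solution of $s(z)=b_k(z)$. It exists and is unique because $s-b_k$ is the gradient of a strongly concave function. Set $z_{-1}=\lambda^*$ and $b_{-1}=b$. We maintain the invariant

$$\|c_i-z_{i-1}\|\le D_i\qquad(0\le i\le k), \tag{9}$$

which holds for $k=0$ by (7).

**Lemma 6.** *Suppose (9) holds for some $k<L$. Then $\|z_k-c_k\|\le D_k$, $\|z_k-\lambda^*\|\le11r/9$, and $p(z_k)\le\epsilon_1$. Moreover, every $\lambda\in B(z_k,1.5D_k)$ satisfies $\|\lambda-\lambda^*\|\le5r$ and $\|b_k(\lambda)\|\le2$.*

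*Proof.* The map $s-b_{i-1}$ satisfies (3), vanishes at $z_{i-1}$, and equals $\rho_i(z_i-c_i)$ at $z_i$. Hence $(z_i-c_i)^T(z_i-z_{i-1})\le0$, which gives

$$\|z_i-c_i\|^2+\|z_i-z_{i-1}\|^2\le\|c_i-z_{i-1}\|^2 .$$

Both distances on the left are at most $D_i$, and for $i=0$ they are at most $r$. Summing geometric series yields

$$\|z_k-\lambda^*\|\le r+D_0/9\le11r/9,\qquad \|z_k-c_i\|\le10D_i/9 .$$

Thus $p(z_k)=\|b_k(z_k)-b\|\le10\alpha L/9\le\epsilon_1$. For $\lambda\in B(z_k,1.5D_k)$, the triangle inequality gives $\|\lambda-\lambda^*\|\le3r+11r/9$ and $\|b_k(\lambda)\|\le1+3\alpha L\le2$. □

The next lemma shows that the progress made in an iteration does not depend on the size of the load. A large load shortens the step by a factor of $V$, but the probe increases the relevant inner product by the same factor.

**Lemma 7.** *There is an absolute constant $c>0$ such that the following holds. Given (9) at the start of stage $k$, with probability at least $1-2e^{-c/\nu^2}$ the stage is completed and $\|c_{k+1}-z_k\|\le D_{k+1}$.*

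*Proof.* Write $z=z_k$, $D=D_k$, $\eta=\eta_k$, and $d=D/20$. The parameters satisfy $\rho_kd^2=4\eta\sqrt L$.

Consider an iteration with $\|\lambda-z\|\le1.5D$, and put $y=\lambda+u$. Lemmas 5 and 6 apply. We have $\|s(y)\|\le V/0.9$ and $\|\hat s-b_k(\lambda)\|\le3.3V$, so the step has length at most $\eta\le d/2$.

Suppose also that $\|\lambda-z\|>d$. Using $s(z)=b_k(z)$, then (3) and Lemma 5, we obtain

$$\begin{aligned}
(s(y)-b_k(\lambda))^T(\lambda-z)&=(s(y)-s(z))^T(y-z)-s(y)^Tu+s(z)^Tu-\sum_{i\le k}\rho_i\|\lambda-z\|^2\\
&\le-\frac{\eta(V-1)}5+2\eta\sqrt{1.5L}-4\eta\sqrt L\\
&\le-\frac{\eta V}5 .
\end{aligned}$$

The next iterate $\lambda'$ therefore satisfies

$$\|\lambda'-z\|^2\le\|\lambda-z\|^2-\frac{2\eta^2}{275}+\Big(\frac{3.3\eta}{55}\Big)^2+Z\le\|\lambda-z\|^2-\frac{\eta^2}{275}+Z, \tag{10}$$

where

$$Z=\frac{2\eta}{55V}(\hat s-s(y))^T(\lambda-z).$$

Since $\hat s$ is drawn after the probe, $Z$ has conditional mean zero. Also $|Z|\le\nu\eta D$.

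Define $Z=0$ in all other iterations. The maximal form of Azuma's inequality shows that every partial sum of these variables has absolute value at most $d^2/2$, except with probability

$$2\exp\Big(-\frac{d^4}{8T\nu^2\eta^2D^2}\Big)\le2e^{-c/\nu^2}.$$

Assume that the partial sums are so bounded. Over consecutive iterations to which (10) applies, the squared distance to $z$ then rises by at most $d^2$. Each maximal sequence of such iterations starts either at $c_k$, within distance $D$ of $z$, or within distance $1.5d$ of $z$. By induction, all iterates stay in $B(z,1.5D)\subset B(c_k,3D)$, and the run is not abandoned.

Since $T\eta^2/275\ge D^2$, summing (10) shows that some iterate lies in $B(z,d)$. Every later iterate has squared distance at most $(1.5d)^2+d^2\le4d^2=D_{k+1}^2$. □

The final center is very close to a point with small residual. Both points may lie outside $B(\lambda^*,r)$, however, where the load can change arbitrarily fast. The last step of the run deals with this possibility.

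**Lemma 8.** *If (9) holds for $k=L$, the output $\lambda$ of the inner run satisfies $p(\lambda)\le0.6\epsilon$.*

*Proof.* Write $z=z_{L-1}$ and $D=D_L$, so that $\|c_L-z\|\le D$. By (7), $5D\le r/50$ and $5QD\le0.75\epsilon_1$.

Call $\ell$ *relevant* if $\omega_\ell$ is nonzero somewhere on $B(z,5D)$. For relevant $\ell$, Lemmas 1 and 6 give

$$\hat a_\ell^T(\lambda^*-z)\ge0.98r\ge0.8\|\lambda^*-z\| . \tag{11}$$

Any two relevant unit vectors therefore have inner product at least $0.8^2-0.6^2=0.28$.

We also have $(\bar s(z)-b)^T(\lambda^*-z)\ge0$. Together with (11), this gives $0.8\,\omega(z)\le p(z)\le\epsilon_1$. Hence $\omega(z)\le1.25\epsilon_1$ and $\|\bar s(z)-b\|\le2.25\epsilon_1$. It follows that $\|\bar s-b\|\le3\epsilon_1$ throughout $B(z,5D)$.

The fine estimate satisfies

$$\|\Delta-(s(c_L)-b)\|\le\epsilon_1(1+p(c_L)). \tag{12}$$

If $\|\Delta\|\le\epsilon/2$, this gives $p(c_L)\le0.6\epsilon$, as required. Otherwise it gives $p(c_L)\le2\|\Delta\|$, and then

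$$\|\Delta-w(c_L)\|\le4\epsilon_1+2\epsilon_1\|\Delta\|\le0.01\|\Delta\| .$$

For every relevant $\ell$, we conclude that

$$\hat a_\ell^T\Delta\ge0.28\,\omega(c_L)-0.01\|\Delta\|\ge\|\Delta\|/4 .$$

The output $\lambda=c_L+4D\Delta/\|\Delta\|$ thus lies in $B(z,5D)$ and satisfies $\hat a_\ell^T\lambda\ge\hat a_\ell^Tz$ for every relevant $\ell$. By Lemma 1, $\omega(\lambda)\le\omega(z)$. Therefore $p(\lambda)\le3\epsilon_1+1.25\epsilon_1\le0.6\epsilon$. □

## 6. Setting parameters.

We now remove assumption (7). The nodes *test* a price vector by taking a fine estimate $v$ of its load, and they accept it if $\|v-b\|\le0.7\epsilon$. By the error bound in (12), accepted prices are $\epsilon$-clearing, and prices with residual at most $0.6\epsilon$ are accepted.

The nodes first test $\lambda^0$ and stop if it is accepted. Otherwise, the observed value $P=\|v-b\|$ is within a factor of two of $p(\lambda^0)$. By (2), $P/(2Q)\le r\le2P/q$. The nodes set

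$$L=\lceil250+\log_2(1+2RP/\epsilon)\rceil$$

and perform inner runs with $D_0=2^iP/(2Q)$ for $i=0,1,\dots,\lceil\log_24R\rceil$. They test each output and stop at the first one accepted.

There are at most $L$ runs, and the first with $D_0\ge r$ satisfies (7). Every run outputs a point within $4D_0$ of $\lambda^0$ or is abandoned.

**Theorem 9.** *Let $0<\epsilon\le1$, $0<\delta\le1/2$, and*

$$\Lambda=\log_2\Big(4+\frac{R\,p(\lambda^0)}{\epsilon\|b\|}\Big).$$

*There is a price-based algorithm that, on every instance of (P) and with probability at least $1-\delta$, returns $\epsilon$-clearing prices $\lambda$ with $\|\lambda-\lambda^0\|\le8r$ after computing*

$$O\Big(\frac m{\epsilon^2}\,\Lambda^6\log^2\frac{m\Lambda}{\epsilon\delta}\Big)$$

*minima. The allocation $x(\lambda)$ satisfies (1). If minima are computed by gossip with a doubly stochastic matrix whose conductance is known to be at least $\phi$, the running time is*

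$$O\Big(\frac m{\epsilon^2\phi}\,\Lambda^6\log^3\frac{N\Lambda}{\epsilon\delta}\Big).$$

*Proof.* Choose $\nu^{-2}$ to be a large constant times $\log(L/\delta)$. By Lemmas 7 and 8, the first run satisfying (7) produces an acceptable output with probability at least $1-\delta/4$. This run and all earlier ones have $D_0\le2r$, which gives the bound on $\|\lambda-\lambda^0\|$.

There are at most $L$ runs, each with $L$ stages of $T=O(L^3/\epsilon^2)$ iterations. An iteration uses at most $L+1$ coarse estimates. In total there are $O(L^6/\epsilon^2)$ coarse and $O(L)$ fine estimates, and $L=O(\Lambda)$.

To estimate $s_j(\lambda)$, draw $t$ minima and divide $t$ by their sum, as in [13]. The result is $\xi's_j(\lambda)$, where $1/\xi'$ is an average of $t$ standard exponential variables, independent of the past. For $0<\gamma\le1/2$,

$$\Pr(|\xi'-1|>\gamma)\le2e^{-\Omega(t\gamma^2)}.$$

Take $\gamma=\epsilon_1$ for fine estimates and $\gamma=\nu/3$ for coarse ones, with $t=\Theta(\gamma^{-2}\log(mL/(\epsilon\delta)))$. For the initial test, which precedes the choice of $L$, take $t=\Theta(\epsilon^{-2}\log(m/\delta))$. With probability at least $1-\delta/2$, all the factors $\xi'$ are in range.

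We may regard the factors for the maximum possible number of coarse estimates as drawn in advance. Conditioned on all being in range, they remain independent and identically distributed. Their conditional mean is a known number in $[1-\nu/3,1+\nu/3]$. Dividing by it gives factors of mean one in $[1-\nu,1+\nu]$, as section 4 requires. The bound on the number of minima follows.

Finally, gossip delivers one minimum to all nodes in $O(\phi^{-1}\log(N/\delta'))$ rounds with probability at least $1-\delta'$ [13]. Taking a union bound over all minima, and using $m\le N$, gives the running time. □

The proof also applies with exact loads. In that case it gives a deterministic algorithm that evaluates $s$ only $O(\Lambda^6/\epsilon^2)$ times.

## 7. An example with alternative routes.

The $O(R^2\log(p(\lambda^0)/(\epsilon\|b\|)))$ iteration bound of [12] uses the load only through its nonnegativity and the inequalities (2). We show that these properties do not allow polylogarithmic dependence on $R$. The example has $m$ parallel links, each with a user of its own, and one more user who splits traffic among the links. Because of this last user, it is not an instance of (P).

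**Theorem 10.** *For all large $m$, there is a family of maps $s:\mathbf R^m\to\mathbf R_+^m$, each the gradient of a concave function and satisfying (2), with common $b,\lambda^0,q,Q$, such that $R=\Theta(m^{5/2})$ and $p(\lambda^0)=O(\sqrt m\,\|b\|)$. Any randomized algorithm that finds $1/4$-clearing prices for each map with probability at least $2/3$ needs $\Omega(m)=\Omega(R^{2/5})$ exact evaluations of $s$ in the worst case.*

*Proof.* Choose $\beta_1,\dots,\beta_m$ independently. Each is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,m\}$. Let $y(\lambda)$ minimize

$$(\lambda-\beta)^Ty+\frac{\|y\|^2}{2m}\quad\text{subject to } y\ge0,\ \sum_jy_j=m .$$

Then $y_j(\lambda)=m\max(\beta_j-\lambda_j-\tau,0)$ for some threshold $\tau$. The map $y$ is $m$-Lipschitz and is the gradient of a concave function. Define

$$X(t)=\frac1{2+2\exp(t/m^{3/2})},\qquad s_j(\lambda)=y_j(\lambda)+X(\lambda_j),\qquad b=\tfrac54\mathbf 1,\qquad\lambda^0=0 .$$

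To find $\lambda^*$, solve $m(\beta_j-\lambda_j-\tau)+X(\lambda_j)=5/4$ for each $\lambda_j$, and choose $\tau$ by continuity so that $\sum_jX(\lambda_j)=m/4$. The coordinates of $\lambda^*$ differ by at most $m+1$. Since $X(0)=1/4$, they are neither all positive nor all negative, so $r\le2m^{3/2}$. On $B(\lambda^*,r)$ we have $|\lambda_j|\le4m^{3/2}$. Hence (2) holds with $q=m^{-3/2}/120$ and $Q=m+1$. Also $p(\lambda^0)=O(m)$.

For the lower bound, consider *cells* $(j,k)$ with $1\le j,k\le m$. A cell is *occupied* if $\beta_j=k$, and the index $j$ is *found* once its occupied cell has been opened.

To answer a query $\lambda$, open the unopened cells of unfound indices in decreasing order of the value $k-\lambda_j$, until an occupied cell appears. If none appears, $\beta$ is known. Otherwise let $a$ be the value of that cell, and also open the remaining cells of unfound indices with values in $(a-1,a]$. There is at most one such cell per index. Each is occupied with conditional probability at most $1/m$, because the event $\beta_j=0$ has not been excluded. Thus a query finds at most two indices in expectation.

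The opened cells determine the answer. Indeed, no coordinate of $y$ exceeds $m$, so $\tau\ge a-1$. An unfound index with an unopened cell has $\beta_j-\lambda_j\le a-1$, and hence $y_j=0$. For every other index, $\beta_j$ is known. In particular, every index with $\beta_j>0$ and $y_j>0$ has been found.

Treat the output as one more query. If $y_j=0$, then $|s_j-b_j|\ge3/4$. At $1/4$-clearing prices, this can happen for at most $25m/144<m/5$ indices. For large $m$, at least $0.45m$ of the $\beta_j$ are positive with probability at least $5/6$. So with probability at least $1/2$, at least $m/4$ indices are found. An algorithm with $T$ evaluations must therefore satisfy $2(T+1)\ge m/8$. □

## 8. Discussion.

For algorithms that communicate through global minima, the worst-case cost of solving (P) is $m/\epsilon^2$ minima, up to logarithmic factors. This is the cost of estimating each constraint once, to relative accuracy $\epsilon$, with the summation subroutine. Curvature contributes only logarithms because of the monotonicity property (4).

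Two gaps remain. For price-based algorithms, we have placed the exponent of $\log R$ only between one and six, apart from iterated logarithms. We also have not determined the best dependence on $\epsilon$ when loads are exact and the dependence on $R$ must be polylogarithmic.

Theorems 3 and 4 count minima, and they do not bound the running time of protocols that use other primitives. For example, averaging protocols on a reliable network compute a sum in time logarithmic in $1/\epsilon$ [6].
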